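# Random Weighting for Posterior Distributions with Exponentially Small Error

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhou (2012) proved that a cubic transformation of a Dirichlet-weighted mean of scores approximates the standardized posterior distribution function with error $o(n^{-1/2})$. We show that a suitably designed Dirichlet-weighted mean does much better, in total variation and with no transformation. Under Zhou's conditions the error is $o(n^{-1})$. In an analytic one-parameter model, $K$ weights give error at most $(CK/n)^{K-1}$, uniformly in $K$, so fewer than $n$ weights give error $e^{-cn}$. Drawing one coordinate at a time extends this bound to any fixed dimension. A single Dirichlet vector attains every order of accuracy in dimension at most three, whereas in dimension five or more it cannot in general improve on the order $n^{-1}$.

**Keywords** posterior distribution; random weighting method; Dirichlet mean; Markov–Krein transform; Gaussian quadrature.

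**Mathematics Subject Classification (2020)** Primary 62E20; Secondary 62F15, 62F40.

## 1 Introduction

Posterior distributions seldom have a closed form, and much of Bayesian computation consists in replacing them by distributions that are easy to simulate. Random weighting (Rubin, 1981; Zheng, 1987) is among the simplest devices of this kind. One averages fixed quantities with Dirichlet weights and obtains independent draws without iteration. This paper asks how close to a posterior such an average can be.

Consider $n$ i.i.d. observations from a regular parametric model. Asymptotic expansions of the posterior go back to Johnson (1970) and Ghosh et al. (1982). The weighted likelihood bootstrap agrees with the posterior to first order (Newton and Raftery, 1994; Lyddon et al., 2019), and Pompe (2021) derived a second-order expansion for its penalized version. The work closest to ours is Zhou (2012). For a scalar parameter, Zhou weights the scores by a $D(4,\dots,4)$ vector and applies a data-dependent cubic polynomial, obtaining Kolmogorov error $o(n^{-1/2})$ almost surely.

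Outside random weighting, skewed normal approximations reach the order $n^{-1}$ (Durante et al., 2024; Peiretti and Kasprzak, 2026). Katsevich and Katsevich (2026) reach any fixed order, even in growing dimension, by polynomial transformations of a normal vector. For a fixed analytic target, approximate transport maps converge geometrically (Zech and Marzouk, 2022).

In this paper we use no nonlinear transformation. We choose the Dirichlet parameters and the averaged quantities so that the weighted mean itself has the right law. This yields every fixed order of accuracy, a bound that is uniform in the order, and hence an exponentially small error. We know of no earlier random weighting scheme with a proved error $o(n^{-1})$ for general regular models. We also show that the reach of a single Dirichlet vector depends on the dimension.

Several ideas are borrowed. The law of a Dirichlet mean is described by the Markov–Krein identity (Cifarelli and Regazzini, 1990; Kerov, 1998). The inverse problem of prescribing this law is studied by Kerov (1998) and Gaffi et al. (2025); for the normal law it leads to the measures of Askey and Wimp (1984). Furman et al. (2020) apply Gaussian quadrature in a similar way to gamma convolutions. For large total mass, the cumulants of a Dirichlet mean correspond to the free cumulants of its base measure (compare Guionnet and Maïda, 2005). Our main lemma, Lemma A.4, can therefore be read as a finite-mass counterpart of the theorem of Bercovici and Voiculescu (1995) on perturbations of the semicircle law, although its proof does not use free probability.

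Section 2 gives the conditions, the construction and the results. Section 3 discusses their limits. All proofs are in the Appendix.

## 2 Conditions and the Main Results

Let $X_1,\dots,X_n$ be i.i.d. with log density $\ell(x,\theta_0)$, where $\theta_0$ is an interior point of $\Theta\subset\mathbb R^d$ and $d$ is fixed. Let $\nu$ be the prior density and $\hat\theta_n$ the maximum likelihood estimator. Put
$$\alpha_j=\nabla\ell(X_j,\hat\theta_n),\qquad J_n=-\sum_{j=1}^n\nabla^2\ell(X_j,\hat\theta_n),\qquad Y=J_n^{1/2}(\theta-\hat\theta_n).$$
Write $\Pi_n$ for the posterior law of $Y$. For $d=1$ its distribution function is the $F_n$ of Zhou (2012). We use the following conditions.

**B1.** Almost surely $\hat\theta_n\to\theta_0$. The matrix $-E\nabla^2\ell(X_1,\theta_0)$ is positive definite, and $\nu(\theta_0)>0$. For each $\delta>0$ there is $c(\delta)>0$ such that, almost surely for large $n$, the posterior mass of $\{|\theta-\theta_0|>\delta\}$ is at most $e^{-c(\delta)n}$.

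**B2($m$),** where $m\ge3$. On a neighborhood of $\theta_0$, $\nu$ is of class $C^{m-2}$, each $\ell(x,\cdot)$ is of class $C^m$, and the derivatives of $\ell$ of orders $2,\dots,m$ are bounded by an integrable function of $x$.

**B3.** The functions $\nu$ and $\ell(x,\cdot)$ extend holomorphically to a fixed complex neighborhood of $\theta_0$, on which $|\ell(x,\theta)-\ell(x,\theta_0)|$ is bounded by an integrable function of $x$.

Zhou's conditions A1–A5 imply B1 and B2(4) whenever $\nu(\theta_0)>0$. Indeed, B2(4) is contained in A3–A5. Consistency and the exponential bound in B1 follow from Wald's argument on the compact parameter interval, using A2 and the envelopes in A4; see also Johnson (1970).

A *Dirichlet mean* with $K$ weights is a random vector
$$Y^\star=\sum_{j=1}^KV_j\xi_j,\qquad (V_1,\dots,V_K)\sim D(a_1,\dots,a_K).$$
The points $\xi_j\in\mathbb R^d$ and the parameters $a_j\ge0$ may depend on the data, and $V_j=0$ if $a_j=0$. We call $A=\sum_ja_j$ its *mass* and $P=A^{-1}\sum_ja_j\delta_{\xi_j}$ its *base measure*. Its law given the data is denoted by $\mathcal L^\star(Y^\star)$. For small $t$, the Markov–Krein identity reads
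$$E^\star(1-t\cdot Y^\star)^{-A}=\exp\Big\{-A\int\log(1-t\cdot\xi)\,P(d\xi)\Big\}.\tag{2.1}$$

For $d=1$ our construction inverts (2.1). Take $A=4\lfloor\varepsilon n\rfloor$, where $\varepsilon>0$ is small and depends on the model. Let $\mu_k$ be the moments of $\Pi_n$ conditioned on $|Y|\le r\sqrt A$, where $r$ is a large absolute constant. Define $\tau_0=1$ and $\tau_1,\tau_2,\dots$ by
$$\sum_{k\ge0}\binom{A+k-1}{k}\mu_kt^k=\exp\Big\{A\sum_{k\ge1}\frac{\tau_k}{k}t^k\Big\}.\tag{2.2}$$
Let $\xi_j$ and $w_j$ be the nodes and weights of the $K$-point Gaussian quadrature rule for $\tau_0,\dots,\tau_{2K-1}$, and set
$$Y^\star_{n,K}=\sum_{j=1}^KV_j\xi_j,\qquad V\sim D(Aw_1,\dots,Aw_K).\tag{2.3}$$
In general (2.2) need not produce a moment sequence. That the rule exists, with real nodes and positive weights, is part of the first theorem.

**Theorem 2.1.** *Assume B1 and B3. There is a constant $C$ such that the following hold for almost every sample sequence, all large $n$, and simultaneously all integers $2\le K\le n/C$.*

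*(a) If $d=1$, then (2.3) is well defined and*
$$\|\mathcal L^\star(Y^\star_{n,K})-\Pi_n\|_{TV}\le\Big(\frac{CK}{n}\Big)^{K-1}.\tag{2.4}$$

*(b) For any $d$, the same bound is attained by a random vector each of whose coordinates is, given the preceding ones, a Dirichlet mean with $K$ weights.*

*In particular, $K=\lfloor n/(eC)\rfloor$ gives an error at most $e^{-cn}$ for some $c>0$.*

The next theorem needs only finite smoothness. It shows that one may keep either Zhou's Dirichlet parameter 4 or Zhou's weighted score statistic.

**Theorem 2.2.** *Let $d\le3$ and assume B1 and B2($m$). There are Dirichlet means $Y_n^\star$, of mass proportional to $n$, such that*
$$\lim_{n\to\infty}n^{(m-2)/2}\,\|\mathcal L^\star(Y_n^\star)-\Pi_n\|_{TV}=0\qquad a.s.\tag{2.5}$$
*They can be chosen in any one of the following forms.*

*(a) There are at most $n$ weights, with law $D(4,\dots,4)$.*

*(b) If the support of $\nabla\ell(X_1,\theta_0)$ has an interior point, then $Y_n^\star=u_n+s_n\sum_{j=1}^nV_j\alpha_j$. Here $u_n\in\mathbb R^d$, $s_n>0$, and $V\sim D(a_1,\dots,a_n)$ with uniformly bounded $a_j\ge0$.*

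*(c) If $d=1$, there are only $\lceil(m+1)/2\rceil$ weights.*

Taking $m=4$ gives a direct comparison with Zhou's theorem. Under A1–A5, a Dirichlet mean with three weights has total variation error $o(n^{-1})$ almost surely.

Some restriction on $d$ in Theorem 2.2 is necessary.

**Theorem 2.3.** *Let $d\ge5$. Let each observation consist of $d$ independent Bernoulli variables, with the uniform prior on $(0,1)^d$ and $\theta_0=(\frac12,\dots,\frac12)$. There are $c,A_0>0$, depending only on $d$, such that almost surely for large $n$, every Dirichlet mean of mass $A\ge A_0$ satisfies*
$$\|\mathcal L^\star(Y^\star)-\Pi_n\|_{TV}\ge c\Big(\frac1n+\frac1A\Big),$$
*whatever its number of weights. The order $n^{-1}$ is attained.*

This model satisfies B1 and B3. The condition $A\ge A_0$ excludes the degenerate limit $A\to0$, in which a Dirichlet mean is simply a draw from its base measure.

## 3 Concluding remarks

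The error $o(n^{-1/2})$ is thus not a limit of random weighting. Once the design has been computed, a draw from (2.3) costs $K$ gamma variables. Its first $2K-1$ moments equal those of the posterior restricted to a set of mass $1-O(e^{-cn})$. Theorem 2.1 takes these moments as input. The designs in Theorem 2.2 use only derivatives of the log likelihood and the log prior at $\hat\theta_n$.

Our constants are not explicit, and the dimension is fixed. We do not prove that the exponent $K-1$ in (2.4) is optimal. For a single Dirichlet vector, we leave open whether exponential accuracy is possible when $d=2,3$, and whether every order is possible when $d=4$. Dimension four is critical because the limiting base measure must have semicircular projections. Such a measure has a density when $d\le3$, lies on a sphere when $d=4$, and does not exist when $d\ge5$.

## Appendix: Proofs of Theorems

We write $z\cdot z'=\sum_iz_iz_i'$ also for complex vectors, and $\mathbb D_b=\{z\in\mathbb C^d:\max_i|z_i|<b\}$. A holomorphic function is called *real* if it is real at real points. The positive constants $c,C$ may change from line to line and do not depend on $A$, $n$ or $K$. The mass $A$ is always assumed large.

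Let $Z_j$ be independent gamma variables with shapes $a_j$ and scale 1, and let $G=\sum_jZ_j$. Then $V=Z/G$ is Dirichlet and independent of $G$. For $S^\star=\sum_jV_j\xi_j$ this gives
$$Ee^{\zeta\cdot GS^\star}=\prod_j(1-\zeta\cdot\xi_j)^{-a_j}\qquad\text{if }\operatorname{Re}(\zeta\cdot\xi_j)<1\text{ for all }j.\tag{A.1}$$
Integrating out $G$ yields (2.1).

For any bounded random vector $S$, define a linear functional $L$ on polynomials by $L[1]=1$ and
$$\Psi(t):=\frac1A\log E(1-t\cdot S)^{-A}=\sum_{k\ge1}\frac1kL[(t\cdot x)^k].\tag{A.2}$$
Comparing (A.2) with (2.1) gives the following fact.

**(M)** Suppose a finitely supported probability measure $P$ agrees with $L$ on polynomials of degree at most $m$, where $m\ge2$. Then the Dirichlet mean with mass $A$ and base measure $P$ has the same moments as $S$ up to order $m$. Moreover $\operatorname{Cov}P=(A+1)\operatorname{Cov}S$.

We shall show that equal moments imply closeness in total variation, and then that a suitable $P$ exists. Both steps use a standard saddle point estimate.

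**Lemma A.1.** *There are $\eta_0,\lambda_0>0$, depending only on $d$, with the following property. Let $Ab^2\ge\lambda_0$, and let $h$ be holomorphic on $\mathbb D_{2b}$ with $\sup|h|\le\eta_0b^2$. Then $f(z)=z\cdot z/2+h(z)$ has a unique critical point $z_h$ in $\mathbb D_b$, and*
$$\Big(\frac A{2\pi}\Big)^{d/2}\int_{[-b,b]^d}e^{-Af(x)}dx=e^{-A\gamma(h)},\qquad|\gamma(h)-f(z_h)|\le\frac1A.$$
*The critical values for two such functions $h_1,h_2$ differ by at most $\sup|h_1-h_2|$. In particular $|\gamma(h)|\le\sup|h|+1/A$. The number $\gamma(h)$ is real if $h$ is real, and is holomorphic in any parameter on which $h$ depends holomorphically.*

*Proof.* By scaling we may take $b=1$. Cauchy's inequalities show that the first two derivatives of $h$ are $O(\eta_0)$ on $\mathbb D_{3/2}$. Hence $-\nabla h$ is a contraction of the closed unit polydisc. Its fixed point $z_h$ is $O(\eta_0)$, is holomorphic in parameters, and is real if $h$ is real. On $\mathbb D_{3/2}$,
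$$f(z)-f(z_h)=\tfrac12(z-z_h)\cdot(z-z_h)+O(\eta_0|z-z_h|^2).\tag{A.3}$$

Move the cube to $z_h+[-1,1]^d$, one variable at a time. On the connecting faces $\operatorname{Re}(f-f(z_h))\ge1/3$. On the new cube use (A.3) and $|e^\zeta-1|\le|\zeta|e^{|\zeta|}$. The normalized integral then equals $e^{-Af(z_h)}(1+\vartheta)$ with $\vartheta=O(\eta_0)+O(e^{-A/4})$. Choose the constants so that $|\vartheta|\le1/2$, and take the principal logarithm of $1+\vartheta$.

Finally, along the segment from $h_1$ to $h_2$, the derivative of the critical value is the value of $h_2-h_1$ at the critical point. ∎

We say that a family of laws indexed by $A$ is of *Laplace type* if two conditions hold. First, the laws are supported in a fixed ball. Second, after an affine change of variable that is bounded together with its inverse, each is within $e^{-cA}$ in total variation of a density
$$q(x)\propto e^{-A(|x|^2/2+h(x))}\,1_{[-b,b]^d}(x).\tag{A.4}$$
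Here $b$ is fixed, and $h$ is real and holomorphic on $\mathbb D_{2b}$ with $|h|\le\eta_0b^2/2$.

By (A.3), $q(x)\le CA^{d/2}e^{-A|x-z_h|^2/4}$. This bounds the variances from above. It also bounds the one-dimensional marginal densities by $C\sqrt A$, and hence the variances from below. So a law of Laplace type satisfies
$$cI\le A\operatorname{Cov}\le CI.\tag{A.5}$$

**Lemma A.2.** *Dirichlet means of mass $A$ whose base measures are supported in a fixed ball and have covariance at least $cI$ are of Laplace type, uniformly in the number of weights.*

*Proof.* After an affine change, the base measure $P$ has mean $0$ and covariance $I$. The Dirichlet mean $S^\star$ has a density $p$, since the support of $P$ spans $\mathbb R^d$ affinely. For small $x$ put
$$U_x=G(S^\star-x),\qquad M(\zeta,x)=\exp\Big\{-A\int\log\big(1-\zeta\cdot(\xi-x)\big)P(d\xi)\Big\}.$$
For real $x$, (A.1) gives $M(\zeta,x)=Ee^{\zeta\cdot U_x}$. For real $t$ and small real $x$,
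$$\frac{|M(x+it,x)|}{M(x,x)}\le\exp\Big\{-\frac A2\int\log\Big(1+\frac{(t\cdot(\xi-x))^2}2\Big)dP\Big\}\le(1+|t|^2)^{-cA}.\tag{A.6}$$
The last step uses $\log(1+\sigma|t|^2)\ge\sigma\log(1+|t|^2)$ with $\sigma=(t\cdot(\xi-x))^2/(C|t|^2)\in[0,1]$, together with $\int\sigma\,dP\ge1/C$.

By Fourier inversion after exponential tilting, $U_x$ has a continuous density whose value at $0$ is $(2\pi)^{-d}\int M(x+it,x)\,dt$. On the other hand, condition on $G$ and shrink a ball to $0$. At each Lebesgue point $x$ of $p$, dominated convergence shows that the same value equals $p(x)EG^{-d}$. Thus, for almost every small $x$,
$$p(x)=\text{const}\cdot\int_{\mathbb R^d}M(x+it,x)\,dt.\tag{A.7}$$
(For $d=1$ a formula of this kind is used by Belomestny et al., 2023.)

For $x,t\in\mathbb D_{2b}$ and small $b$, expansion of the logarithm gives
$$-A^{-1}\log M(x+it,x)=\tfrac12x\cdot x+\tfrac12t\cdot t+O(b^3).$$
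By Lemma A.1, the integral in (A.7) over $[-b,b]^d$ equals $(2\pi/A)^{d/2}e^{-A(x\cdot x/2+h(x))}$, where $h$ is holomorphic on $\mathbb D_{2b}$ and $|h|\le Cb^3+1/A$. For $x\in[-b,b]^d$, (A.6) bounds the rest of the integral by
$$C\exp\{-A(|x|^2/2+cb^2-Cb^3)\},$$
with $c,C$ independent of $b$. For a small fixed $b$ this is an exponentially small relative error. Since $p=|p|$, we may replace $h$ by the real holomorphic function $\frac12\big(h(z)+\overline{h(\bar z)}\big)$.

It remains to bound the mass outside the cube. Let $x=\pm be_i$, where $e_i$ is a coordinate vector. Markov's inequality gives
$$\Pr(\pm S_i^\star\ge b)=\Pr(x\cdot U_x\ge0)\le M(x,x)\le e^{-Ab^2/4}.\qquad∎$$

**Lemma A.3.** *If two laws $\mu_1,\mu_2$ of Laplace type have the same moments up to order $m\ge2$, then*
$$\|\mu_1-\mu_2\|_{TV}\le(Cm/A)^{(m-1)/2},$$
*where $C$ does not depend on $m$.*

*Proof.* We first establish two properties of a law $\mu$ of Laplace type.

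Apply Lemma A.1 to $h(x)-s\cdot x$ and to $h$. For small complex $s$, it gives $\int e^{As\cdot x}q\,dx=e^{Ag(s)}$ with $g$ holomorphic and bounded and $g(0)=0$. Hence $|g(s)|\le C|s|$. Replacing $q$ by $\mu$ changes the integral by at most $e^{-cA+CA|s|}$, a relative error below $1/2$ for small $|s|$. Therefore
$$\log\int e^{As\cdot x}\mu(dx)\ \text{ is holomorphic and }O(A)\text{ for }|s|\le c.\tag{A.8}$$

Next fix $\delta>0$. For $|t|\ge\delta A$, shift the cube in $\hat q(t)=\int e^{it\cdot x}q\,dx$ by $i\tau t/|t|$, where $\tau=\min(\delta/2,b/10)$. By (A.3),
$$\operatorname{Re}(f(z)-f(z_h))\ge\tfrac14|\operatorname{Re}z-z_h|^2-|\operatorname{Im}z|^2.$$
So the shifted cube and the connecting faces both contribute $O(e^{-cA})$, with $c$ depending on $\delta$.

Multiply $q$ by a smooth cutoff that is supported in the open cube and equals 1 on $[-b/2,b/2]^d$. This changes $q$ by $O(e^{-cA})$ in $L^1$. By integration by parts, the Fourier transform of the product is also $O((A/|t|)^{2d+2})$. Taking the geometric mean of the two bounds, and undoing the affine change, we obtain a function $\tilde q$ supported in a fixed ball such that, for each fixed $\delta$,
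$$\|\mu-\tilde q\,dx\|_{TV}\le e^{-cA},\qquad\int_{|t|\ge\delta A}|\hat{\tilde q}(t)|\,dt\le e^{-cA}.\tag{A.9}$$

Let $\chi$ be smooth, equal to 1 on the unit ball and to 0 outside the ball of radius 2. Define $k$ by $\hat k(t)=\chi(t/(\delta A))$, so that $\|k\|_1\le C$. By (A.9), $\tilde q_i-k*\tilde q_i$ is uniformly $O(e^{-cA})$. Integrating over the fixed ball gives
$$\|\mu_1-\mu_2\|_{TV}\le\|k*(\mu_1-\mu_2)\|_1+Ce^{-cA}.\tag{A.10}$$

Now subtract the common mean and multiply the variable by $\sqrt A$. This preserves total variation and $L^1$ norms. Write the resulting characteristic functions as $e^{\kappa_i(t)}$ and their common covariance as $\Sigma$. By (A.8) and Schwarz's lemma, for complex $|t|\le c\sqrt A$,
$$|\kappa_i(t)+\tfrac12t\cdot\Sigma t|\le C|t|^3/\sqrt A,\qquad|\kappa_1(t)-\kappa_2(t)|\le CA(C|t|/\sqrt A)^{m+1}.$$
Take $\delta$ small. By (A.5) and Cauchy's inequalities on unit polydiscs, the derivatives of $e^{\kappa_1}-e^{\kappa_2}$ of orders $0,\dots,d$ are bounded, at real $|t|\le2\delta\sqrt A$, by
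$$CA\big(C(1+|t|)/\sqrt A\big)^{m+1}e^{-c|t|^2}.$$
The $L^1$ norm of a function is at most a constant times the Sobolev $H^d$ norm of its Fourier transform. So the first term on the right of (A.10) is at most
$$A(Cm/A)^{(m+1)/2}\le(C'm/A)^{(m-1)/2}.$$
The second term is absorbed, since $e^{-cA}\le(j/(cA))^j$ for $j=(m-1)/2$. ∎

Let $\mathcal M_d(A,\eta)$ be the class of laws with density proportional to
$$\varrho(x)=e^{-A(x\cdot x/2+h(x))}\quad\text{on }[-r,r]^d,$$
where $h$ is real and holomorphic on $\mathbb D_{50r}$ with $|h|\le\eta$. The absolute constant $r$ is fixed in the next lemma. For small $\eta$ these laws are of Laplace type.

**Lemma A.4.** *There are absolute constants $r,\eta_1>0$ such that the following holds for all large integers $A$. Let $S$ have a law in $\mathcal M_1(A,\eta_1)$. Then $L[Q]>0$ for every nonzero real polynomial $Q$ of degree at most $2A$ that is nonnegative on $[-5r,5r]$.*

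*Proof.* Let $\mathcal C$ be the segment $[-40r,40r]-2i$, and put
$$F_0(z)=\int_{-r}^r\frac{\varrho(y)\,dy}{(z-y)^A},\qquad F(z)=\int_{\mathcal C}\frac{\varrho(y)\,dy}{(z-y)^A}.$$
By (A.2), for large $z$,
$$-\frac{F_0'(z)}{AF_0(z)}=\sum_{k\ge0}L[x^k]\,z^{-k-1}.\tag{A.11}$$
We shall replace $F_0$ by $F$, which is holomorphic across the real axis, and read off a positive density from $F'/F$.

*Step 1: comparison of $F$ and $F_0$.* Let $|z|\ge4r$ and $\eta_1\le1/2$. On $|y|<2r$ the function $h(y)+\log(1-y/z)$ is bounded by 2. For large $r$, Lemma A.1 with $b=r$ gives
$$|z^AF_0(z)|\ge e^{-3A}\qquad(|z|\ge4r).\tag{A.12}$$

Suppose also that $|z|\le6r$ and $\operatorname{Im}z\ge-1$. By Cauchy's theorem, $F-F_0$ is a sum of integrals over the parts of $\mathcal C$ with $|\operatorname{Re}y|\ge r$ and over the segments $\pm r-i[0,2]$. On these paths $|z-y|\ge1$ and $|\varrho(y)|\le\exp\{-A((\operatorname{Re}y)^2/2-3)\}$. For large $r$ it follows that $|F/F_0-1|\le e^{-Ar^2/3}$. By Cauchy's inequality,
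$$F(z)\ne0,\qquad\Big|\frac{F'}F-\frac{F_0'}{F_0}\Big|\le2e^{-Ar^2/3}\qquad(|z|=5r,\ \operatorname{Im}z\ge0).\tag{A.13}$$

*Step 2: a positive Wronskian.* We claim that
$$\mathcal W(x):=\operatorname{Im}\big(F'(x)\overline{F(x)}\big)\ge e^{-Ax^2/2}\qquad(-5r\le x\le5r).\tag{A.14}$$
Since $h$ is real,
$$2i\,\mathcal W(x)=-A\int_{\overline{\mathcal C}}\int_{\mathcal C}\frac{(y_1-y_2)\varrho(y_1)\varrho(y_2)}{[(x-y_1)(x-y_2)]^{A+1}}\,dy_1\,dy_2.$$
Put $y_1=u+v$ and $y_2=u-v$, so that $u$ is real and $\operatorname{Im}v=-2$. Let $p=(x-u)^2-v^2$. The integrand becomes
$$-4Av\,p^{-A-1}\exp\{-A(u^2+v^2+\tilde h(u,v^2))\}\,du\,dv,\tag{A.15}$$
where $\tilde h(u,\zeta)=h(u+\sqrt\zeta)+h(u-\sqrt\zeta)$. For $|u|\le10r$, this is a real holomorphic function of $\zeta$ on $|\zeta|<(40r)^2$, bounded by $2\eta_1$.

On the domain of integration $|p|\ge4$, and the exponential in (A.15) has modulus at most $\exp\{-A(u^2+(\operatorname{Re}v)^2-5)\}$. We may therefore restrict to $|u|\le10r$ and $|\operatorname{Re}v|\le20r$, with error $O(e^{-50Ar^2})$.

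The path of $v$ is now the lower side of the rectangle with vertices $\pm20r\pm2i$. The integrand is odd in $v$, so the upper side, oriented counterclockwise, gives the same integral. On the vertical sides $|p|\ge1$, because $|x-u|\le15r$, so they contribute $O(e^{-50Ar^2})$.

The rectangle contains the two zeros of $p$, counted with multiplicity. Its image under $v\mapsto p$ thus winds twice around 0. Since $-4Av\,dv=2A\,dp$, the residue theorem gives
$$\mathcal W(x)=2\pi A\int_{-10r}^{10r}e^{-A(u^2+(x-u)^2)}B(u,x)\,du+O(e^{-50Ar^2}).\tag{A.16}$$
Here $B(u,x)$ is the coefficient of $p^A$ in $\exp\{A[p-\tilde h(u,(x-u)^2-p)]\}$. It is real, and
$$B(u,x)=\frac1{2\pi}\int_{-\pi}^{\pi}\exp\big\{A[e^{i\beta}-i\beta-\tilde h(u,(x-u)^2-e^{i\beta})]\big\}\,d\beta.$$

Take a small absolute constant $b$ and require $\eta_1\le b^3$. For complex $|\beta|<2b$ the expression in square brackets is $1-\beta^2/2+O(b^3)$. By Lemma A.1, the integral over $[-b,b]$ has modulus at least $cA^{-1/2}e^{A(1-Cb^3)}$. The rest has modulus at most $2\pi e^{A(\cos b+2b^3)}$, which is exponentially smaller. Hence $|B|\ge1$.

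The same holds with $h$ replaced by $\tau h$ for $0\le\tau\le1$, and $B=A^A/A!>0$ at $\tau=0$. By continuity $B\ge1$. Since $u^2+(x-u)^2=x^2/2+2(u-x/2)^2$, (A.16) implies (A.14).

*Step 3: $F$ has no zeros in the half disc $\{|z|\le5r,\ \operatorname{Im}z\ge0\}$.* By (A.13) and (A.14) it has none on the boundary. Deform $F$ by first replacing $h$ with $\tau h$, where $\tau$ decreases to 0, and then lengthening $\mathcal C$ to the whole line $\mathbb R-2i$. The estimates of Steps 1 and 2 hold throughout. By the argument principle, the number of zeros in the half disc does not change. At the end $F=I_A$, where
$$I_k(z)=\int_{\mathbb R}e^{-Ay^2/2}(z-y)^{-k}dy,\qquad\operatorname{Im}z>0.$$

We show by induction that $g_k=I_{k+1}/I_k$ is holomorphic with $\operatorname{Im}g_k<0$; then no $I_k$ vanishes. This is clear for $k=0$. Integration by parts gives $zI_k-I_{k-1}=(k/A)I_{k+1}$, that is,
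$$(k/A)\,g_k=z-1/g_{k-1}.$$
By the induction hypothesis, $1/g_{k-1}$ maps the upper half plane into itself. It is asymptotic to $z$ along the imaginary axis, so the Nevanlinna representation gives $\operatorname{Im}(1/g_{k-1})\ge\operatorname{Im}z$. Thus $\operatorname{Im}g_k\le0$. The inequality is strict because $g_k\sim1/z$ is not constant.

*Step 4: conclusion.* By (A.11) and (A.12),
$$L[Q]=-\frac1{2\pi iA}\oint_{|z|=5r}Q\,\frac{F_0'}{F_0}\,dz=-\frac1{\pi A}\operatorname{Im}\int_{|z|=5r,\ \operatorname{Im}z\ge0}Q\,\frac{F_0'}{F_0}\,dz.$$
Replace $F_0$ by $F$ using (A.13), and move the semicircle to the real axis using Step 3. This gives
$$\Big|L[Q]-\int_{-5r}^{5r}Q(x)\,\frac{\mathcal W(x)}{\pi A|F(x)|^2}\,dx\Big|\le e^{-Ar^2/3}\max_{|z|=5r}|Q(z)|.$$
The weight in this integral is positive by (A.14). From the definition of $F$ we have $|F(x)|\le e^{2A}$, so the weight is at least $e^{-5A}$ on $[-1,1]$.

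The Bernstein–Walsh inequality gives $\max_{|z|=5r}|Q|\le(11r)^{2A}\max_{[-1,1]}|Q|$. Markov's inequality for polynomials gives $\max_{[-1,1]}|Q|\le CA^2\int_{-1}^1|Q|$. Hence
$$L[Q]\ge\big(e^{-5A}-(12r)^{2A}e^{-Ar^2/3}\big)\int_{-1}^1Q\,dx,$$
which is positive when $r$ is a sufficiently large absolute constant. ∎

**Proof of Theorem 2.1.** Let $S$ have a law in $\mathcal M_1(A,\eta_1)$, with $\eta_1$ small enough that these laws are of Laplace type, and let $2\le K\le A$. By Lemma A.4 and the usual theory of orthogonal polynomials, $L$ has a $K$-point Gaussian rule with nodes in $(-5r,5r)$ and positive weights. This rule is a probability measure that agrees with $L$ up to degree $2K-1$. By (M) and (A.5), its variance is bounded below. Let $S^\star$ be the Dirichlet mean with this base measure and mass $A$. Lemmas A.2 and A.3 give, uniformly over $\mathcal M_1(A,\eta_1)$,
$$\|\mathcal L(S^\star)-\mathcal L(S)\|_{TV}\le(CK/A)^{K-1}.\tag{A.17}$$

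Now write the density of $\Pi_n$ near 0 as a multiple of $\exp\{-|y|^2/2-W_n(y)\}$, with $W_n(0)=0$. By B3 and the strong law, $n^{-1}\sum_j[\ell(X_j,\theta)-\ell(X_j,\theta_0)]$ is eventually bounded by a constant on a complex neighborhood of $\theta_0$. Also $J_n/n$ has a positive definite limit, and $\hat\theta_n$ eventually solves the likelihood equation. Cauchy's inequalities therefore give
$$|W_n(y)|\le Cn^{-1/2}(|y|+|y|^3)\qquad(y\in\mathbb C^d,\ |y|\le c\sqrt n).\tag{A.18}$$

Let $A=4\lfloor\varepsilon n\rfloor$ and $h(x)=W_n(\sqrt Ax)/A$. Given $\eta>0$, (A.18) shows that $|h|\le\eta$ on $\mathbb D_{50r}$ if $\varepsilon$ is small and $n$ is large. So the law of $S=Y/\sqrt A$, conditioned on $[-r,r]^d$, belongs to $\mathcal M_d(A,\eta)$. By B1 the conditioning costs at most $e^{-cn}$, which is absorbed into $(CK/n)^{K-1}$ as in Lemma A.3. For $d=1$ the variable $\sqrt AS^\star$ is (2.3), so (A.17) proves (a).

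For (b), take $\eta\le\eta_1/2$ small. Integrate out $x_{i+1},\dots,x_d$ by Lemma A.1, treating $x_1,\dots,x_i$ as complex parameters. The density of $(S_1,\dots,S_i)$ is then proportional to
$$\exp\Big\{-A\Big(\tfrac12\sum_{l\le i}x_l^2+h_i(x_1,\dots,x_i)\Big)\Big\},$$
where $h_i$ is real and holomorphic on the polydisc of radius $50r$, and $|h_i|\le\eta+1/A$. Thus each conditional law of $S_i$ given the preceding coordinates lies in $\mathcal M_1(A,\eta_1)$. The same formula defines such a law when the preceding coordinates lie in $[-5r,5r]$.

Replace each conditional law by its Dirichlet mean, whose nodes and parameters depend continuously on the preceding coordinates. Coupling the coordinates in turn bounds the total error by $d$ times (A.17). ∎

**Proof of Theorem 2.2.** Form $W_n^0$ from $W_n$ by replacing the log likelihood and the log prior with their Taylor polynomials at $\hat\theta_n$, of degrees $m$ and $m-2$ respectively. Then $W_n^0$ satisfies (A.18). For small $\varepsilon$, on the cube $\max_i|y_i|\le r\sqrt A$ we have $|W_n|,|W_n^0|\le1+|y|^2/4$ and
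$$n^{(m-2)/2}|W_n(y)-W_n^0(y)|\le C(1+|y|^m).$$
By B2($m$) and the uniform strong law, almost surely the left side tends to 0 for every fixed $y$. Dominated convergence and B1 show that $\Pi_n$ is within $o(n^{-(m-2)/2})$ of the law of $\sqrt AS$. Here $S$ has a law in $\mathcal M_d(A,\eta)$, and $\eta$ can be made arbitrarily small through $\varepsilon$. Part (c) now follows from (A.17).

For (a) and (b), it suffices to find a base measure of the required form, supported in a fixed ball, that agrees with $L$ up to degree $m$. Then (M) and Lemmas A.2 and A.3 give a further error $O(n^{-(m-1)/2})$, which proves (2.5).

Write the expectation in (A.2) as a ratio of two integrals and apply Lemma A.1 to each. Uniformly for $t$ in a small fixed complex ball,
$$\Psi(t)=\Psi_0(t)+O(\eta+1/A),$$
where $-\Psi_0(t)$ is the critical value of $x\cdot x/2+\log(1-t\cdot x)$. At the critical point, $\zeta=t\cdot x$ satisfies $x=t/(1-\zeta)$, and so $\zeta(1-\zeta)=t\cdot t$. Therefore
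$$t\cdot\nabla\Psi_0(t)=\frac\zeta{1-\zeta}=\sum_{k\ge1}\frac1{k+1}\binom{2k}k(t\cdot t)^k.\tag{A.19}$$

Let $\sigma$ be the law of the first $d$ coordinates of a uniform point on the sphere of radius 2 in $\mathbb R^4$. Its projection on each unit vector is the semicircle law on $[-2,2]$, whose even moments are the coefficients in (A.19). By Cauchy's inequalities, the values of $L$ on monomials of degree at most $m$ are within $O(\eta+1/A)$ of the corresponding moments of $\sigma$.

Let $\mathbf e(x)$ be the vector of all monomials of degrees $1,\dots,m$. As $d\le3$, $\sigma$ has a positive density on the open ball of radius 2. Hence $\int\mathbf e\,d\sigma$ is an interior point of the convex hull of the image of that ball under $\mathbf e$. Otherwise some nonzero polynomial would be nonnegative on the ball and have integral zero.

It is then also interior to the convex hull of finitely many points $\mathbf e(\xi_1),\dots,\mathbf e(\xi_N)$. For small $\eta$ and large $A$, the point $L[\mathbf e]$ lies a fixed distance inside this hull, and
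$$L[\mathbf e]=\sum_lw_l\,\mathbf e(\xi_l),\qquad w_l\ge c,\qquad\sum_lw_l=1.\tag{A.20}$$

*Part (a).* We convert (A.20) into an equal-weight rule, as in the theory of averaging sets (Seymour and Zaslavsky, 1984). Round the $w_l$ to multiples of $4/A$, keeping their sum equal to 1. This changes the sum in (A.20) by $O(1/A)$.

Since the hull has an interior point, no nonzero polynomial of degree at most $m$ vanishes at every $\xi_l$. So no nonconstant polynomial of degree at most $m$ has zero gradient at every $\xi_l$. Thus the map $(\xi_l)\mapsto\sum_lw_l\mathbf e(\xi_l)$ has a surjective derivative, uniformly for $w_l\ge c/2$. By the implicit function theorem, moving the points by $O(1/A)$ restores equality.

Repeat $\xi_l$ exactly $Aw_l/4$ times and give each copy the parameter 4. There are $A/4\le n$ copies in all.

*Part (b).* Choose a map $T(x)=u+sx$ with $s>0$ that sends a ball inside the support of the score onto the ball of radius 3 about 0. Take small disjoint open balls $B_l$ centered at the $\xi_l$. By B1 and B2($m$),
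$$n^{-1}\sum_j|\alpha_j-\nabla\ell(X_j,\theta_0)|\to0\qquad a.s.$$
So the empirical law of the $\alpha_j$ converges weakly to the law of the score. The number $n_l$ of points $T\alpha_j$ in $B_l$ is thus eventually at least $cn$.

Replace each $\mathbf e(\xi_l)$ by the average of $\mathbf e(T\alpha_j)$ over those points. If the balls are small enough, $L[\mathbf e]$ is still a convex combination of these averages, with weights $w_l'$, say. Put $a_j=Aw_l'/n_l$ when $T\alpha_j\in B_l$, and $a_j=0$ for the remaining indices. Then $Y_n^\star=\sqrt A\,T(\sum_jV_j\alpha_j)$ has the required form. ∎

**Proof of Theorem 2.3.** The posterior is a product of beta laws. Invertible affine maps preserve total variation and the class of Dirichlet means, so we may assume that $Y$ has mean 0 and covariance $I$. Its law tends to $N(0,I)$ in total variation, with bounded fourth moments.

The $\mathrm{Beta}(a,b)$ law has excess kurtosis
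$$\frac{6[(a-b)^2(a+b+1)-ab(a+b+2)]}{ab(a+b+2)(a+b+3)}.$$
Here $a+b=n+2$ and $a/b\to1$ almost surely, so this equals $-(6+o(1))/n$. Each beta variable is a Dirichlet mean of mass $n+2$, so Lemma A.2 and (A.8) bound the higher terms of its cumulant series. Thus the characteristic function $\phi$ of $Y$ satisfies
$$\log|\phi(t)|=-\frac{|t|^2}2-\frac1{4n}\sum_it_i^4+o(1/n)\qquad(|t|^2\le2).\tag{A.21}$$

Let $G$ be an independent gamma variable of shape $A$, and put $\bar G=G/A$. Then $E\bar G=1$, $\operatorname{Var}\bar G=1/A$ and $E|\bar G-1|^3=O(A^{-3/2})$. The second derivatives of $\phi(t)-e^{-|t|^2/2}$ tend to 0 uniformly on $\mathbb R^d$. Taylor expansion in $\bar G$ therefore gives, for $s=|t|^2\le2$,
$$E\phi(\bar Gt)=\phi(t)+\frac1A\Big[\frac{s^2-s}2e^{-s/2}+O(A^{-1/2})+o(1)\Big],$$
where $o(1)$ refers to $n\to\infty$ and is uniform in $A$.

Let $\Lambda(s)$ be the average of $-\log|E\phi(\bar Gt)|$ over the sphere $|t|^2=s$. The average of $\sum_it_i^4$ over this sphere is $3s^2/(d+2)$. Combining the last display with (A.21), we find that for large $A_0$ and $n$, $\Lambda(1)$ is as close to $1/2$ as we wish, and
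$$2\Lambda(1)-\Lambda(2)\le\frac{1.01}A-\frac1{(d+2)n}.\tag{A.22}$$

Let $\Delta$ be the total variation distance in the theorem. We may assume that it is below a small constant. Define $\Lambda^\star$ in the same way as $\Lambda$, with $Y^\star$ in place of $Y$. The two characteristic functions differ by at most $2\Delta$ and are bounded away from zero. Hence $|\Lambda^\star(s)-\Lambda(s)|\le C\Delta$ for $s=1,2$. By (A.1),
$$\Lambda^\star(s)=\frac A2\int\psi\big(s|\xi|^2/A^2\big)P(d\xi),\qquad\psi(v)=E\log(1+vU^2),$$
where $U$ is a coordinate of a uniform unit vector in $\mathbb R^d$.

The function $2\psi(v)-\psi(2v)$ is positive for $v>0$. Its ratio to $\psi(v)$ tends to 1 as $v\to\infty$. As $v\to0$, its ratio to $\psi(v)^2$ tends to
$$\frac{EU^4}{(EU^2)^2}=\frac{3d}{d+2}\ge\frac{15}7>2.1.$$
Let $\Xi(x)=x^2$ for $0\le x\le x_0$ and $\Xi(x)=2x_0x-x_0^2$ for $x>x_0$. This function is convex, and $\Xi(x)\le\min(x^2,2x_0x)$. So for small $x_0$,
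$$2\psi(v)-\psi(2v)\ge2.1\,\Xi(\psi(v))\qquad\text{for all }v\ge0.$$
For large $A_0$ we have $2\Lambda^\star(1)/A\le x_0$, and Jensen's inequality yields
$$2\Lambda^\star(1)-\Lambda^\star(2)\ge\frac{2.1A}2\,\Xi\Big(\frac{2\Lambda^\star(1)}A\Big)=\frac{4.2\,\Lambda^\star(1)^2}A\ge\frac{1.04}A.$$
Comparison with (A.22) gives $C\Delta\ge0.03/A+1/((d+2)n)$, which is the lower bound.

To attain the order $n^{-1}$, reduce to $\mathcal M_d(A,\eta)$ as in the proof of Theorem 2.1. Then repeat the proof of Theorem 2.2(a) with $m=3$, taking for $\sigma$ the uniform law on the ball of radius $\sqrt{d+2}$. Its moments agree with (A.19) up to order three in every dimension, and Lemma A.3 gives the error $O(n^{-1})$. ∎
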